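# Calibrated Federated AMSGrad Anneals Itself: Global Convergence and Trapping with Non-IID Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonconvex guarantees for federated adaptive gradient methods bound the gradient, but they do not say which local minimum is reached. We answer this question for calibrated federated AMSGrad with constant learning rates. When client gradients are unbounded, the running maximum of the second moment grows like an extreme value, and the algorithm performs simulated annealing without any schedule. Suppose that gradient tails decay like $\exp(-u^\theta)$ and that the calibration grows like $v^p$. We prove a phase transition at $p^*=\max\{1,\theta\}/2$. Above $p^*$, a poor local minimum can hold the iterates forever. Below $p^*$ it cannot, and for $\theta>1$ the iterates concentrate on the minima of lowest Freidlin–Wentzell energy. In particular, under isotropic Gaussian noise, unmodified AMSGrad with any constant learning rate and any momentum almost surely approaches the global minimizers along a set of iterations of density one. For $\theta>1$ and $p=p^*$ we find the exact critical learning rate.

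## 1 Introduction

Federated learning trains one model on data that stay with the clients. For a large client population, the problem is
$$\min_{x\in\mathbb R^d} f(x)=E_z[F(x,z)],\tag{1}$$
where $z$ is a random client together with one of its mini-batches. FedAvg (McMahan et al., 2017) averages the results of local SGD. Adaptive variants feed this average to Adam or AMSGrad on the server (Reddi et al., 2021; Tong et al., 2020).

Tong et al. (2020) observed that the adaptive variants get trapped in poor local minima, increasingly so as the clients become more dissimilar. They also observed that calibrating the denominator of the adaptive stepsize reduces the trapping. Their theorem bounds $\|\nabla f\|^2$, so it cannot distinguish a poor minimum from a good one. The same holds for the centralized analyses of AMSGrad by Chen et al. (2019), Zhou et al. (2018) and Alacaoglu et al. (2020).

The choice among minima is the subject of annealing theory. There, global convergence comes from a logarithmic schedule that the user imposes (Chiang et al., 1987; Kushner, 1987; Gelfand and Mitter, 1991). Its constant must exceed a depth of the landscape, which is usually unknown (Hajek, 1988; Hwang and Sheu, 1990). For SGD, Azizian et al. (2024) show that the invariant measures concentrate on minima of lowest energy as the stepsize tends to zero. In all of these results the cooling is supplied from outside.

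We show that AMSGrad supplies its own cooling, and that the calibration sets the speed. The cause is the running maximum introduced by Reddi et al. (2018). Yang et al. (2023) noticed that unbounded noise makes this maximum grow, and used the growth to prove slow convergence. With bounded data the maximum need not grow, and AMSGrad with non-vanishing learning rates can fail to converge (Dereich et al., 2024).

We prove four results.

1. For tails $\exp(-u^\theta)$ and calibration $v^p$, the effective stepsize is almost surely asymptotic to an explicit multiple of $(\log t)^{-2p/\theta}$.
2. For $\theta>1$, the iterates concentrate on the minima of lowest energy if $p<\theta/2$, and can be trapped elsewhere if $p>\theta/2$. At $p=\theta/2$, an exact learning rate separates the two outcomes. Momentum, partial participation, state-dependent noise and sufficiently small local steps are allowed.
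3. Under isotropic Gaussian noise, the selected minima are the global ones. To our knowledge, this is the first theorem of global optimality on multimodal losses for unmodified AMSGrad with a constant learning rate.
4. For $\theta\le1$, the square root is the critical calibration. With a small learning rate it can be trapped by any local minimum, while no calibration with $p<1/2$ can be.

The proofs use the quasi-potential of Freidlin and Wentzell (2012). They also use an idea of Connors and Kumar (1989) for finite Markov chains, which is to balance weighted counts of transitions across cuts. Here the temperature is random, differs between coordinates, and is created by the same noise that moves the iterate. We therefore develop the balance argument in a form that tolerates adapted perturbations.

**Notations.** Squares, quotients and maxima of vectors are taken by coordinate, and $\|\cdot\|$ is the Euclidean or operator norm. A set of rounds has *density one* if its share of $\{0,\dots,T-1\}$ tends to one. The letters $c,C$ denote positive constants that may change between lines.

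## 2 Methods

### 2.1 Federated AMSGrad Revisited

Fix learning rates $\eta,\gamma>0$, momentum parameters $\beta_1,\beta_2\in[0,1)$ and a point $x_0$. All moment estimates start at zero.

**Algorithm 1 (calibrated FedAMSGrad).** In round $t=0,1,\dots$:

1. Sample $S$ clients. Client $i$ sets $x^{(i)}_{t,0}=x_t$ and, for $0\le k<K$, computes $x^{(i)}_{t,k+1}=x^{(i)}_{t,k}-\gamma\nabla F(x^{(i)}_{t,k},z^{(i)}_{t,k})$.
2. Set $\Delta_t=x_t-\frac1S\sum_i x^{(i)}_{t,K}$ and $m_t=\beta_1m_{t-1}+(1-\beta_1)\Delta_t$.
3. Set $v_t=\max\{v_{t-1},\tilde v_t\}$, where $\tilde v_t$ follows one of two rules:
$$\text{(R)}\ \ \tilde v_t=\beta_2\tilde v_{t-1}+(1-\beta_2)\Delta_t^2,\qquad \text{(T)}\ \ \tilde v_t=\beta_2v_{t-1}+(1-\beta_2)\Delta_t^2.$$
4. Set $x_{t+1}=x_t-\eta\,m_t/\phi(v_t)$.

Rule (R) is that of Reddi et al. (2018), and rule (T) is that of Tong et al. (2020). Our results cover both. The arrays $\omega_t=(z^{(i)}_{t,k})_{i,k}$ are i.i.d. over $t$, and each entry has the law of $z$. Entries within a round may be dependent. The case $S=K=\gamma=1$ with rule (R) is centralized AMSGrad.

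### 2.2 Calibration Schemes

A *calibration of order $p>0$* is a continuous function $\phi:[0,\infty)\to(0,\infty)$ with $\phi(v)/v^p\to1$ as $v\to\infty$. This includes the three schemes compared by Tong et al. (2020).

- The $\epsilon$-calibration $\sqrt v+\epsilon$ is the standard choice and has order $1/2$.
- The $s$-calibration $\beta^{-1}\log(1+e^{\beta\sqrt v})$ of Tong et al. (2019) has order $1/2$.
- The $p$-calibration $(v+\epsilon)^p$, following Chen et al. (2018), has order $p$. We also allow $p>1/2$.

## 3 Theoretical Analysis

The following assumptions are in force throughout.

**Assumption 1 (Landscape).** The function $f$ is coercive, and $\liminf_{\|x\|\to\infty}\|\nabla f(x)\|>0$. Its critical set has finitely many connected components $C_1,\dots,C_n$. Any two points of a component are joined by a Lipschitz path inside it.

Thus $f$ has a constant value $f_i$ on $C_i$. We call $C_i$ a *local minimum* if $f\ge f_i$ near $C_i$. Degenerate critical points and manifolds of minima are allowed.

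**Assumption 2 (Gradients).** We have $E\nabla F(x,z)=\nabla f(x)$ and $\nabla F(x,z)=\zeta(z)+\psi(x,z)$, where $E\zeta=0$, $\|\psi\|\le G$, and $\psi(\cdot,z)$ is $L$-Lipschitz.

Each sampled loss therefore has a bounded gradient, but the bound varies over the population. Put
$$g(x,\omega_t)=\frac1{SK}\sum_{i,k}\nabla F(x,z^{(i)}_{t,k}),\qquad \xi_t=\frac1{SK}\sum_{i,k}\zeta(z^{(i)}_{t,k}),\qquad Z_t=1+G+\max_{i,k}\|\zeta(z^{(i)}_{t,k})\|.$$

**Assumption 3 (Tails).** The law of $\xi_t$ has full support in $\mathbb R^d$. There are $\theta,\varsigma_1,\dots,\varsigma_d>0$ such that $-\log P(|\xi_{t,j}|>u)\sim(u/\varsigma_j)^\theta$ as $u\to\infty$. Moreover, $E\exp(cZ_t^\theta)<\infty$ for some $c>0$.

Gaussian heterogeneity has $\theta=2$. A smaller $\theta$ means that extreme clients are more common.

The effective stepsize is the matrix $A_t=\eta K\gamma\,\mathrm{diag}(1/\phi(v_t))$. Let $\nu=1$ under rule (T). Under rule (R), let
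$$\nu=\sup\Big\{(1-\beta_2)\sum_{l\ge0}\beta_2^ly_l^2:\ y_l\ge0,\ \sum_ly_l^\theta\le1\Big\},$$
which equals $1-\beta_2$ when $\theta\le2$.

**Lemma 1 (Self-cooling).** Almost surely, $v_{t,j}\sim\nu(K\gamma\varsigma_j)^2(\log t)^{2/\theta}$ for every $j$. Consequently $A_t/a_t\to D$, where
$$D=\mathrm{diag}(\varsigma_j^{-2p}),\qquad a_t=\frac{\alpha}{(\log t)^{2p/\theta}},\qquad \alpha=\eta(K\gamma)^{1-2p}\nu^{-p}.$$

To describe the selected minima when $\theta>1$, define
$$\mathcal H(x,\lambda)=\log Ee^{-\langle\lambda,Dg(x,\omega)\rangle},\qquad \mathcal L(x,y)=\sup_\lambda\{\langle\lambda,y\rangle-\mathcal H(x,\lambda)\}.$$
The *action* of an absolutely continuous path $\varphi$ is $\int\mathcal L(\varphi,\dot\varphi)$. Other paths have infinite action. Let $V_{ij}$ be the infimum of the action over paths of any finite duration from $C_i$ to $C_j$.

**Lemma 2 (Energy).** Let $\theta>1$. There is a unique $W\in\mathbb R^n$ with $\min_iW_i=0$ such that
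$$h(I):=\min_{i\in I,\,j\notin I}(W_i+V_{ij})\quad\text{satisfies}\quad h(I)=h(I^c)\tag{2}$$
for every nonempty proper $I\subset\{1,\dots,n\}$. If $W_i=0$, then $C_i$ is a local minimum. If $C_i$ is a local minimum, then $V_{ij}>0$ for all $j\ne i$.

The vector $W$ is the Freidlin–Wentzell energy, usually defined through spanning trees. Define the *ground set* and the *critical depth* by
$$\mathcal G=\bigcup_{W_i=0}C_i,\qquad \Gamma=\max_{\emptyset\ne I\subset\{i:\,W_i>0\}}\Big(h(I)-\min_{i\in I}W_i\Big),$$
with $\Gamma=0$ if there is no such $I$. Neither depends on $\eta,\gamma,\beta_1$ or $\beta_2$. By Lemma 2, $\Gamma>0$ whenever some local minimum lies outside $\mathcal G$. The depth is to be compared with
$$\Theta=\lim_{t\to\infty}a_t\log t=\begin{cases}\infty,&p<\theta/2,\\ \alpha,&p=\theta/2,\\ 0,&p>\theta/2.\end{cases}$$

**Theorem 3 (Light tails).** Let $\theta>1$ and $\delta,\mu>0$. There is $\gamma_0>0$ such that the following holds for every $x_0$ and all $\eta,\gamma>0$ with $(K-1)\gamma\le\gamma_0$.

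(i) If $\Theta\ge\Gamma+\mu$, then almost surely the rounds with $\mathrm{dist}(x_t,\mathcal G)<\delta$ have density one.

(ii) If $\Theta\le\Gamma-\mu$, then with positive probability $\liminf_{t\to\infty}\mathrm{dist}(x_t,\mathcal G)>0$.

The condition on $\gamma$ controls client drift and is empty for $K=1$. In that case a diagonal argument over $\delta$ in (i) gives $\mathrm{dist}(x_t,\mathcal G)\to0$ along a set of density one.

**Theorem 4 (Heavy tails).**

(i) If $p<1/2$, then for every $\theta$ and all hyperparameters, $(x_t)$ is almost surely unbounded.

(ii) Let $\theta\le1$, $p\ge1/2$ and $\delta>0$, and let $C_o$ be any local minimum. There are $\gamma_0,\eta_0>0$ with the following property. Suppose that $(K-1)\gamma\le\gamma_0$, and that $\eta\le\eta_0$ if $p=1/2$. Then, from every $x_0$, with positive probability $\mathrm{dist}(x_t,C_o)\le\delta$ for all large $t$.

**Table 1.** Long-run behavior, with $p^*=\max\{1,\theta\}/2$ and small $(K-1)\gamma$. "Trapped" means trapped with positive probability.

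| Tails | $p<p^*$ | $p=p^*$ | $p>p^*$ |
|---|---|---|---|
| $\theta>1$ | concentrates on $\mathcal G$ | concentrates if $\alpha>\Gamma$; trapped if $\alpha<\Gamma$ | trapped if $\Gamma>0$ |
| $\theta\le1$ | leaves every bounded set | trapped for small $\eta$ | trapped |

In general, $\mathcal G$ depends on the noise as well as on $f$. We identify it in the *Gaussian model*, where $\psi(x,z)=\nabla f(x)$ and $\xi_t\sim N(0,\mathrm{diag}(\sigma_j^2))$. For example, independent client shifts $N(0,\sigma_g^2I)$ and mini-batch noises $N(0,\sigma_l^2I)$ give $\sigma_j^2=\sigma_g^2/S+\sigma_l^2/(SK)$.

Let $H_{ij}$ be the infimum of $\max f$ over continuous paths from $C_i$ to $C_j$. Hajek's depth of $f$ is
$$\Gamma_f=\max_i(H_i-f_i),\qquad H_i=\min\{H_{ij}:f_j=\min f\}.$$

**Lemma 5.** In the Gaussian model, suppose that all $\sigma_j$ are equal or that $p=1$. Put $\Lambda=4(2\sigma_1^2)^{p-1}$. Then $W_i=\Lambda(f_i-\min f)$, $\mathcal G=\arg\min f$ and $\Gamma=\Lambda\Gamma_f$.

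We say that the algorithm *converges globally* if, almost surely, $f(x_t)\to\min f$ along a set of rounds of density one. This implies that a uniformly sampled iterate is asymptotically optimal in probability. Theorem 3 and Lemma 5 give two corollaries.

**Corollary 6 ($\epsilon$-, $s$- and $p$-calibration with $p<1$).** In the Gaussian model with equal variances and $K=1$, every calibration of order $p<1$ converges globally, for all $\eta,\gamma,\beta_1,\beta_2$ and $x_0$. This includes standard AMSGrad.

**Corollary 7 ($p$-calibration with $p\ge1$).** Consider the Gaussian model with $K=1$. For $p=1$ and arbitrary variances, global convergence holds if $\eta>4\nu\gamma\Gamma_f$ and fails if $\eta<4\nu\gamma\Gamma_f$. For $p>1$ and equal variances, it fails for every $\eta$ whenever $f$ has a non-global local minimum.

For $K>1$, the same conclusions hold up to any prescribed tolerance in $f$ once $\gamma$ is small enough. At $p=1$, one then compares the fixed ratio $\eta/(K\gamma)$ with $4\nu\Gamma_f$. This threshold does not depend on the noise levels.

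## 4 Conclusion

With unbounded client gradients, the running maximum in FedAMSGrad acts as a cooling schedule. The order of the calibration and the tail of the heterogeneity decide whether the cooling is slow enough to avoid traps. The square root anneals successfully for every $\theta>1$, and it can freeze for $\theta\le1$. This agrees in direction with the observation of Tong et al. (2020) that stronger heterogeneity brings more trapping.

The results are asymptotic, and escape times are exponential in the inverse stepsize, as in annealing generally. They need unbounded noise, and they do not cover FedAdam, which has no running maximum. We have not settled convergence of the last iterate in probability, the boundary case $\Theta=\Gamma$, or the choice among minima when $\theta\le1$.

## Appendix A. Theoretical Analysis Details

### A.1 Prepared Lemmas

Put $u_t=(\log t)^{1/\theta}$, $b_t=1/a_t$ and $\mathcal F_t=\sigma(\omega_s:s<t)$. Let $\hat g_t=\Delta_t/(K\gamma)$, and from now on let $m_t$ denote the momentum divided by $K\gamma$. Then
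$$m_t=\beta_1m_{t-1}+(1-\beta_1)\hat g_t,\qquad x_{t+1}=x_t-A_tm_t.$$
Summing the first recursion gives
$$\sum_{s=t}^{t+k-1}m_s=\sum_{s=t}^{t+k-1}\hat g_s+\frac{\beta_1}{1-\beta_1}(m_{t-1}-m_{t+k-1}).\tag{3}$$
Every local gradient has norm at most $Z_t$, so Assumption 2 gives
$$\|\hat g_t-\xi_t\|\le G,\qquad\|\hat g_t\|\le Z_t,\qquad\|\hat g_t-g(x_t,\omega_t)\|\le L(K-1)\gamma Z_t.\tag{4}$$
Also, $\|\nabla f\|\le G$ and $\nabla f$ is $L$-Lipschitz. Let $\Phi_s$ be the flow of $\dot x=-D\nabla f(x)$. Each forward orbit is bounded and has a connected limit set of critical points. It therefore approaches a single component $C_i$.

**Proof of Lemma 1.** Fix a coordinate $j$, an integer $k$ and a small $\varepsilon>0$. Measure $v_{t,j}$ and $\tilde v_{t,j}$ in units of $(K\gamma\varsigma_j)^2$. By (4), $|\hat g_{t,j}|/\varsigma_j$ lies between the variables $y_t^\pm=(|\xi_{t,j}|\pm G)_+/\varsigma_j$. These are i.i.d. over $t$ and satisfy $-\log P(y_t^\pm>u)\sim u^\theta$.

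*Upper bound.* We have $E\exp(\lambda(y_t^+)^\theta)<\infty$ for $\lambda<1$. By Markov's inequality and Borel–Cantelli, almost surely for all large $t$,
$$\sum_{l<k}(y^+_{t-l})^\theta\le(1+\varepsilon)\log t,\qquad\max_{s\le t}(y_s^+)^\theta\le(1+\varepsilon)\log t.$$
Under (T), the second bound gives $v_{t,j}\le(1+\varepsilon)^{2/\theta}u_t^2$. Under (R), splitting the moving average after $k$ terms gives $\tilde v_{t,j}\le(\nu+\beta_2^k)(1+\varepsilon)^{2/\theta}u_t^2$. The running maximum eventually obeys the same bound.

*Lower bound.* Under (R), choose a finite sequence $(y_l^\circ)$ with $\sum(y_l^\circ)^\theta<1$ and $(1-\beta_2)\sum\beta_2^l(y_l^\circ)^2\ge\nu-\varepsilon$. For a given $s$, the event that $y^-_{s-l}\ge y_l^\circ u_t$ for all these $l$ has probability at least $t^{-1+c}$. The interval $(t/2,t]$ contains order $t$ disjoint windows. Hence $v_{t,j}\ge(\nu-\varepsilon)u_t^2$ except with probability $\exp(-t^{c/2})$.

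Under (T), the same estimate gives $k$ rounds in $(t/2,t]$ with $y_s^-\ge(1-\varepsilon)u_t$. Each such round multiplies the deficit $((1-\varepsilon)^2u_t^2-v)_+$ by at most $\beta_2$. Thus $v_{t,j}\ge(1-\beta_2^k)(1-\varepsilon)^2u_t^2$.

The failure probabilities are summable. Letting $\varepsilon\to0$ and $k\to\infty$ finishes the proof. ∎

**Lemma 8.** Let $\theta>1$. There are $C_0,c_1,c_2>0$ such that:

(a) $\mathcal L\ge0$, $\mathcal L(x,-D\nabla f(x))=0$, and $\mathcal L(x,y)\le C_0$ for $\|y\|\le1$;

(b) $\mathcal L(x,y)\le C_0\|y\|^2$ if $x$ is critical and $\|y\|\le1$;

(c) $\mathcal L(x,y)\ge c_1\langle\nabla f(x),y\rangle+c_2\|\nabla f(x)\|^2$.

*Proof.* The first two claims in (a) follow from the choice $\lambda=0$ and from Jensen's inequality.

We have $\|g-\xi\|\le G$, and $\xi$ has full support. A finite cover of the unit sphere therefore gives $\pi_0>0$ with $P(-\langle e,Dg(x,\omega)\rangle\ge2)\ge\pi_0$ for all $x$ and all unit vectors $e$. Hence $\mathcal H(x,\lambda)\ge2\|\lambda\|+\log\pi_0$. For $\|y\|\le1$, this gives $\mathcal L\le\log(1/\pi_0)$ and restricts the supremum to $\|\lambda\|\le\log(1/\pi_0)$.

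At a critical point, $X=-\langle\lambda,Dg\rangle$ is centered. So $Ee^X=1+E(e^X-1-X)\ge1+2\pi_0\|\lambda\|^2$. Thus $\mathcal H\ge c\|\lambda\|^2$ on the restricted range, which proves (b).

Finally, $\mathcal H(x,\lambda)\le-\langle\lambda,D\nabla f(x)\rangle+C\|\lambda\|^2$ for $\|\lambda\|\le1$. Taking $\lambda=c_1\nabla f(x)$ with $c_1$ small proves (c). ∎

By (a), a segment traversed at unit speed costs at most $C_0$ times its length, so every $V_{ij}$ is finite. By (b), slow motion inside a critical component costs arbitrarily little. Hence the endpoints in the definition of $V_{ij}$ may be prescribed, and $V$ satisfies the triangle inequality.

**Proof of Lemma 2.** Let $\pi^b$ be the stationary law of the continuous-time chain with rates $e^{-bV_{ij}}$. Since $n\pi_j^b\ge\pi_i^be^{-bV_{ij}}$, the vectors $-b^{-1}\log\pi^b$ stay bounded as $b\to\infty$. Any limit point $W$ has minimum zero. The stationary fluxes across a cut are equal in the two directions, which gives (2).

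Let $W'$ be another solution, and let $I$ be the set where $W-W'$ attains its minimum $m$. If $I$ were proper, then $h(I)=m+h'(I)$ and $h(I^c)>m+h'(I^c)$, contradicting (2). So $W=W'$.

Suppose that $W_i=0$ and $C_i$ is not a local minimum. Following the flow from nearby points of lower value shows that $I=\{k:V_{ik}=0,\ f_k<f_i\}$ is nonempty. Then $h(I)=h(I^c)=0$, so $V_{kl}=0$ for some $k\in I$ and $l\notin I$. The triangle inequality gives $V_{il}=0$, and Lemma 8(c) gives $f_l\le f_k$. Thus $l\in I$, a contradiction.

If $C_i$ is a local minimum, nearby points with $f=f_i$ are critical and so belong to $C_i$. Every path that leaves a small neighborhood of $C_i$ must therefore climb by a fixed amount. Lemma 8(c) gives $V_{ij}>0$. ∎

We next replace the random stepsize by one that is always close to its limit. For $\rho\in(0,1]$, a *$\rho$-process* is a run of Algorithm 1 on rounds $t\ge t_0$, with $L(K-1)\gamma\le\rho$, in which $A_t$ is replaced by $a_tD$ whenever $\|A_t-a_tD\|>\rho a_t$. It starts either from the true state at round $t_0$, or from a fixed state with $\|m_{t_0-1}\|\le B$, where $B$ does not depend on $t_0$.

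Thresholds hidden in "for large $t$" may depend on $\alpha$, $B$ and previously chosen constants. They do not depend on $t_0$ or on the initial state. The choices of $\rho$ below never depend on $\eta,\gamma$ or $B$.

Given $\tau>0$, the *block* at round $t$ consists of the $N=N_t=\lceil\tau b_t\rceil$ rounds starting at $t$. Put $a=\tau/N$ and
$$\Sigma_t=a\sum_{s=t}^{t+N-1}Z_s,\qquad\Pi_t=a\max\{\|m_{t-1}\|,Z_t,\dots,Z_{t+N-1}\}.$$

**Lemma 9 (Comparison with SGD).** Let $y_{k+1}=y_k-aDg(y_k,\omega_{t+k})$. For a $\rho$-process, large $t$ and all $k\le N$,
$$\Big\|x_{t+k}-x_t+aD\sum_{s=t}^{t+k-1}g(x_s,\omega_s)\Big\|\le C(\rho\Sigma_t+\Pi_t),\tag{5}$$
$$\|x_{t+k}-y_k\|\le Ce^{C\tau}(\|x_t-y_0\|+\rho\Sigma_t+\Pi_t).\tag{6}$$
The path of $x$ over the block has length at most $C(\Sigma_t+\Pi_t)$. Here $C$ depends only on $D,L$ and $\beta_1$.

*Proof.* For large $t$, we have $\|A_s-aD\|\le2\rho a$ throughout the block. Also $a\|m_s\|\le\Pi_t$ and $a\sum_s\|m_s\|\le\Sigma_t+\Pi_t/(1-\beta_1)$. This gives the length bound. For (5), replace $A_s$ by $aD$ and apply (3) and (4). The discrete Gronwall inequality then gives (6). ∎

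We use the following case of Theorem 6.3.3 of Dupuis and Ellis (1997).

**Large deviation principle.** Let $\upsilon_k(\cdot)$ be i.i.d. random vector fields. Assume that the law of $\upsilon_k(x)$ is weakly continuous in $x$, that its support has convex hull $\mathbb R^d$, and that $\sup_x\log Ee^{\langle\lambda,\upsilon_k(x)\rangle}<\infty$ for every $\lambda$. Fix $y_0$ and $\tau$, and let $a=\tau/N\to0$. Then the linear interpolation of $y_{k+1}=y_k+a\upsilon_k(y_k)$ satisfies a large deviation principle in $C[0,\tau]$ with speed $1/a$. Its rate is the action built from the Legendre transform of this log-moment generating function.

For $\theta>1$, Assumptions 2 and 3 verify these conditions for $\upsilon_k=-Dg(\cdot,\omega_{t+k})$.

Let $U_i$ be the open $r$-neighborhood of $C_i$, with $r$ small enough that these sets are disjoint. Put $U_J=\bigcup_{i\in J}U_i$, and let $U$ be the union of all of them. Let
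$$M=2+\max_{i,j}(W_i+V_{ij}),\qquad Q_t=\{a_t\|m_{t-1}\|\le\rho\}.$$

**Lemma 10 (One block).** Let $\theta>1$ and $\varepsilon\in(0,1)$. For every small $r$ there is $\tau$ such that the following holds for every small $\rho$, every $\rho$-process and large $t$. First, $P(Q_t^c)\le e^{-Mb_t}$. Second, on $Q_t\cap\{x_t\in U_i\}$ and for $j\ne i$,
$$e^{-(V_{ij}+\varepsilon)b_t}\le P(x\text{ visits }U_j\text{ during }(t,t+N_t]\mid\mathcal F_t)\le e^{-(V_{ij}-\varepsilon)b_t},\tag{7}$$
$$P(x\text{ avoids }U\text{ during }(t,t+N_t]\mid\mathcal F_t)\le e^{-Mb_t}.\tag{8}$$

*Proof.* By convexity, $Ee^{\lambda\|m_{t-1}\|}\le e^{\lambda B}Ee^{\lambda Z}$ for every $\lambda>0$. Taking $\lambda>M/\rho$ proves the first claim.

Take $C_0r\le\varepsilon/10$. Fix a finite $r$-net of each $C_i$. From each net point, fix a path to $C_j$ with action at most $V_{ij}+\varepsilon/10$. Let $g_r>0$ be the infimum of $\|\nabla f\|$ at distance at least $r/2$ from the critical set. Choose $\tau$ to exceed the durations of all these paths by $2r$, and to satisfy
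$$c_2g_r^2(\tau-1)-c_1(\sup\nolimits_Uf-\min f)\ge M+2.\tag{9}$$

Let $R_t$ be the event that $\Sigma_t\le M+2+\tau\log Ee^Z$ and that $aZ_s\le\rho$ throughout the block. It is independent of $\mathcal F_t$. Exponential Markov bounds give $P(R_t^c)\le e^{-(M+1)b_t}$ for large $t$.

Fix a finite $\rho$-net of $U_i$, and start $y$ at the net point nearest to $x_t$. For small $\rho$, (6) shows that on $Q_t\cap R_t$ both $\|x_{t+k}-y_k\|$ and $\|y_{k+1}-y_k\|$ are at most $r/4$. There are finitely many possible $y_0$, so the large deviation bounds hold uniformly over them. Note also that $1/a=b_t+O(1)$.

- From $y_0$, go straight to a point of the $r$-net, follow its fixed path, and then follow the flow. The action is at most $V_{ij}+3\varepsilon/10$. If $y$ stays within $r/4$ of this path, then $x$ visits $U_j$.
- If $x$ visits $U_j$, then $y$ comes within distance $2r$ of $C_j$. On this closed set of paths, the action is at least $V_{ij}-3C_0r$.
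- If $x$ avoids $U$, then $y$ stays at distance at least $r/2$ from the critical set during $[1,\tau]$. On this closed set of paths, the action is at least $M+2$, by Lemma 8(c) and (9).

Applying the large deviation principle and accounting for $P(R_t^c)$ gives (7) and (8). ∎

A *passage* is a pair of consecutive visits $s<s'$ to $U$, and it *starts* at $s$. For an index set $J$, a passage is an *exit* if $x_s\in U_J$ and $x_{s'}\notin U_J$. It is an *entrance* if $x_s\notin U_J$ and $x_{s'}\in U_J$. For $\kappa\in\{0,1\}$ and a level $\ell>0$, define
$$Y_i(\ell)=\sum_{t\ge t_0}t^{-\kappa}P(x_t\in U_i)\,e^{(W_i-\ell)b_t}\in[0,\infty].$$
This quantity is nonincreasing in $\ell$.

**Lemma 11 (Balance across a cut).** In the setting of Lemma 10, let $J$ be nonempty and proper. By (2), choose $i\notin J$ and $j\in J$ with $W_i+V_{ij}=h(J)$. Let $t_0$ be large, and suppose that $w_t=t^{-\kappa}e^{(h(J)-\ell)b_t}$ is nonincreasing for $t\ge t_0$. Put $\mathcal E=\sum_{t\ge t_0}w_te^{-Mb_t}$. Then, weighting each passage by its start $s$,
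$$E\sum_{\text{exits}}w_s\le\sum_{k\in J}Y_k(\ell-2\varepsilon)+\mathcal E,\tag{10}$$
$$Y_i(\ell+2\varepsilon)\le w_{t_0}P(x_{t_0}\notin U_J)+\sum_{k\in J}Y_k(\ell-2\varepsilon)+2\mathcal E.\tag{11}$$

*Proof.* Let $k\in J$. For $l\notin J$ we have $V_{kl}\ge h(J)-W_k$. By (7) and (8), on $Q_s\cap\{x_s\in U_k\}$ an exit starts at $s$ with conditional probability at most
$$n\,e^{-(h(J)-W_k-\varepsilon)b_s}\le e^{-(h(J)-W_k-2\varepsilon)b_s}.$$
Multiplying by $w_s$, summing, and adding the contribution of $Q_s^c$ gives (10).

Let $E_t$ be the event that $x_t\in U_i$ and $x$ visits $U_j$ during $(t,t+N_t]$. By Lemma 10,
$$P(x_t\in U_i)e^{-(V_{ij}+\varepsilon)b_t}\le P(E_t)+e^{-Mb_t}.$$
On $E_t$, an entrance starts at some $s\in[t,t+N_t)$. Each $s$ arises in this way from at most $N_s$ values of $t$. For such pairs, $w_t/w_s\to1$ and $N_s=O(b_t)$. Hence $w_te^{-\varepsilon b_t}\le w_s/N_s$ when $t_0$ is large, and
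$$Y_i(\ell+2\varepsilon)\le\sum_tw_te^{-\varepsilon b_t}P(E_t)+\mathcal E\le E\sum_{\text{entrances}}w_s+\mathcal E.$$
Entrances and exits alternate, and $w$ is nonincreasing. So on every trajectory,
$$\sum_{\text{entrances}}w_s\le w_{t_0}\mathbf 1\{x_{t_0}\notin U_J\}+\sum_{\text{exits}}w_s.$$
Together with (10), this proves (11). ∎

**Lemma 12 (Time away from critical points).** Let $\theta>1$ and $r>0$. If $\rho$ is small enough, then for a $\rho$-process the rounds with $x_t\in U$ almost surely have density one.

*Proof.* Use consecutive blocks with $\tau=1$, starting at rounds $t_1<t_2<\cdots$. The martingale $\sum_s(g(x_s,\omega_s)-\nabla f(x_s))$ has increments bounded by $2Z_s$. By the exponential maximal inequality, its partial sums within block $k$ exceed $\rho/a$ in norm with probability at most $e^{-cb_{t_k}}$. The events $\Sigma_{t_k}>C$ and $\Pi_{t_k}>\rho$ obey similar bounds, as in Lemma 10. Thus (5) and Gronwall's inequality show that, outside an event $B_k$ of probability at most $Ce^{-cb_{t_k}}$,
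$$\max_{l\le N}\|x_{t_k+l}-\Phi_{la}(x_{t_k})\|\le C\rho.$$

Along the flow, $\|\nabla f\|$ changes by a bounded factor in unit time. Therefore
$$f(x)-f(\Phi_1x)\ge c\max_{s\le1}\|\nabla f(\Phi_sx)\|^2.\tag{12}$$
Call a block *far* if it contains a round with $x_t\notin U$. For small $\rho$, on a far block outside $B_k$, the drop (12) is at least a constant $\chi>0$ that does not depend on $\rho$.

Let $\Psi:[\min f,\infty)\to[0,\infty)$ be continuous, with slope zero within $\chi/(8n)$ of each critical value and slope one elsewhere. Put $\Psi_k=\Psi(f(x_{t_k}))$. For small $\rho$, we claim that outside $B_k$,
$$\Psi_{k+1}\le\Psi_k-\tfrac\chi2\mathbf 1\{\text{block }k\text{ is far}\}.$$
On a far block, $f$ falls by at least $3\chi/4$, and the flat parts of $\Psi$ have total length at most $\chi/4$. On any other block, $f$ can rise only if the drop (12) is $O(\rho)$. In that case $\|\nabla f(x_{t_k})\|^2=O(\rho)$, so both endpoint values lie in the same flat part. This proves the claim.

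On $B_k$, we have $|\Psi_{k+1}-\Psi_k|\le C(\Sigma_{t_k}+\Pi_{t_k})$, which has bounded second moment. Also $\sum_kk^{-1}P(B_k)^{1/2}<\infty$, because $b_{t_k}$ is at least a constant times a positive power of $\log k$. Summation by parts with weights $1/k$ now gives $\sum_kk^{-1}\mathbf 1\{\text{block }k\text{ is far}\}<\infty$ almost surely.

By Kronecker's lemma, only $o(k)$ of the first $k$ blocks are far. Block lengths are nondecreasing and slowly varying, so the rounds in far blocks have density zero. ∎

**Lemma 13 (Reaching a cold state).** Let $p\ge1/2$, $x^\circ\in\mathbb R^d$ and $r,\rho>0$. There is $B$ such that, for every large $t_0$, Algorithm 1 reaches with positive probability a state with the following properties. First, $\|x-x^\circ\|<r$ and $\|m\|\le B$. Second, if the next round is renumbered $t_0$, then with conditional probability at least $3/4$,
$$\|A_t-a_tD\|\le\rho a_t\quad\text{for all }t\ge t_0.$$

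The renumbering is harmless because the algorithm never uses the round index.

*Proof.* Write $u=u_{t_0}$ and $a=a_{t_0}$. We prescribe finitely many values of $\xi_t$, each up to distance one. By full support, this event has positive probability.

In the first round, prescribe $\xi_j=\varsigma_ju\sqrt{\nu/(1-\beta_2)}$. Then $v_j=(1+o(1))\nu(K\gamma\varsigma_ju)^2$ and $A=aD+o(a)$ as $t_0\to\infty$. All later prescriptions will be bounded independently of $t_0$, so they leave $v$ and $A$ unchanged.

Next prescribe $\xi=0$ for $\lceil C\log u\rceil$ rounds. This makes $m$ bounded, and also $\tilde v$ under rule (R). The displacement so far is $O(au)=O(u^{1-2p})=O(1)$. Call the current point $x'$.

Now prescribe $\xi=B'D^{-1}(x'-x^\circ)$ for $\lfloor1/(B'a)\rfloor$ rounds. By (3) and (4), the resulting point is $x^\circ+O((G+1)/B')+o(1)$. A large constant $B'$ gives the first property.

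For the second property, repeat the proof of Lemma 1 using only rounds $t\ge t_0$. The failure probabilities sum to $o(1)$, and the bounded initial $\tilde v$ under (R) is negligible. This gives the upper bound on $v_t$ for all $t\ge t_0$ and the lower bound for $t\ge2t_0$. For $t_0\le t\le2t_0$, the lower bound follows from monotonicity of $v_t$ and $u_{2t_0}/u_{t_0}\to1$. ∎

### A.2 Convergence Analysis with Light Tails

**Proof of Theorem 3(i).** Choose $\varepsilon\in(0,1)$ so that $4n\varepsilon$ is smaller than $\mu/2$ and than every positive $W_i$. Choose $r\le\delta$, $\tau$ and $\rho$ as in Lemmas 10 and 12, and put $\gamma_0=\rho/L$. Consider the $\rho$-process started from the true state at a large round $t_0$, and take $\kappa=1$.

Fix an index $i^*$ with $W_{i^*}>0$, and put $\ell_k=W_{i^*}-4(n-k)\varepsilon$. We build increasing sets $J_k$ such that $Y_j(\ell_k)<\infty$ for all $j\in J_k$. Start with $J_0=\{j:W_j=0\}$. This set qualifies because $\ell_0>0$ and hence $\sum_tt^{-1}e^{-\ell_0b_t}<\infty$.

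Suppose that $i^*\notin J_k$. The complement of $J_k$ contains $i^*$ and no index of zero energy, so $h(J_k)\le\Gamma+W_{i^*}$. For $\ell=\ell_k+2\varepsilon$, this gives
$$h(J_k)-\ell\le\Gamma+4n\varepsilon<\Theta.$$
Therefore $w_t=t^{-1}\exp\big((h(J_k)-\ell)(\log t)^{2p/\theta}/\alpha\big)$ is nonincreasing for large $t$. Also $\mathcal E\le\sum_tt^{-1}e^{-b_t}<\infty$. By (11), some $i\notin J_k$ has $Y_i(\ell_{k+1})<\infty$. Set $J_{k+1}=J_k\cup\{i\}$.

After at most $n$ steps, $i^*$ has been added. Hence
$$\sum_{t\ge t_0}\frac{P(x_t\in U_{i^*})}t=Y_{i^*}(W_{i^*})<\infty.$$
By Kronecker's lemma, the visits to $U_{i^*}$ almost surely have density zero. This holds for every index of positive energy. Together with Lemma 12, it proves the claim for the $\rho$-process.

By Lemma 1, the $\rho$-process coincides with Algorithm 1 with probability tending to one as $t_0\to\infty$. ∎

### A.3 Trapping Analysis with Light Tails

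**Proof of Theorem 3(ii).** Use the same $\varepsilon,r,\tau,\rho$ and $\gamma_0$, and take $\kappa=0$. Here $\Theta<\infty$, so $p\ge\theta/2>1/2$. For every $c>\Theta$, we have $\sum_{t\ge t_0}e^{-cb_t}=o(1)$ as $t_0\to\infty$.

Let $I$ attain $\Gamma$, and let $o$ minimize $W$ on $I$. Consider a $\rho$-process started in $U_o$ with $\|m_{t_0-1}\|\le B$. Put $\ell_k=h(I)-\mu/2+4k\varepsilon$. We build sets $J_k\subset I$ with $Y_j(\ell_k)=o(1)$ for all $j\in J_k$. The set $J_0=\{o\}$ qualifies, because $\ell_0-W_o=\Gamma-\mu/2>\Theta$.

Suppose that $h(J_k)\le\ell_k+2\varepsilon$. Apply (11) with $\ell=\ell_k+2\varepsilon$. The weights are nonincreasing and at most one, so $\mathcal E=o(1)$ since $M>\Theta$. The initial term vanishes. We obtain $i\notin J_k$ with $Y_i(\ell_{k+1})=o(1)$ and $W_i+V_{ij}=h(J_k)$ for some $j\in J_k$. If $i$ were outside $I$, then
$$h(I)=h(I^c)\le W_i+V_{ij}=h(J_k)\le\ell_k+2\varepsilon<h(I),$$
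which is impossible. So $J_{k+1}=J_k\cup\{i\}$ is again contained in $I$.

The construction must therefore stop at a set $J=J_k\subset I$ with $h(J)>\ell_k+2\varepsilon$. Apply (10) with $\ell=h(J)$, so that $w_t=1$. The expected total number of exits from $J$ is at most
$$\sum_{j\in J}Y_j(\ell_k)+\sum_{t\ge t_0}e^{-Mb_t}=o(1).$$
For large $t_0$, no exit ever occurs with probability at least $3/4$, uniformly over the initial state. On this event $\mathrm{dist}(x_t,\mathcal G)\ge r$ for all $t\ge t_0$.

Apply Lemma 13 with $x^\circ\in C_o$. From the state it provides, Algorithm 1 agrees with the $\rho$-process and makes no exit with conditional probability at least $1/2$. ∎

### A.4 Trapping Analysis with Heavy Tails

**Proof of Theorem 4(i).** The records $M_t=\max_{s\le t}|\hat g_{s,1}|$ tend to infinity almost surely. At a record round, $|m_{t,1}-\beta_1m_{t-1,1}|=(1-\beta_1)M_t$. So one of $|m_{t,1}|$ and $|m_{t-1,1}|$ is at least $(1-\beta_1)M_t/2$. Both $v_{t,1}$ and $v_{t-1,1}$ are at most $(K\gamma M_t)^2$, and $\phi(v)\le C(1+v)^p$. One of the two steps therefore has length at least $cM_t^{1-2p}$, which tends to infinity. ∎

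**Proof of Theorem 4(ii).** Shrink $\delta$ so that the closed $\delta$-neighborhood $\mathcal N$ of $C_o$ contains no other critical point and $f>f_o$ on $\mathcal N\setminus C_o$. Put $3\chi=\min_{\partial\mathcal N}f-f_o>0$. On $\mathcal N\cap\{f\ge f_o+\chi\}$, we have $\langle\nabla f,D\nabla f\rangle\ge c_0$ for some $c_0>0$.

Consider a $\rho$-process with $\|m_{t_0-1}\|\le B$. Call the block at $t$ *good* if
$$\Pi_t\le\rho\tau,\qquad\Sigma_t\le(1+EZ)\tau,\qquad\Big\|a\sum_{s=t}^{t+N-1}\big(g(x_t,\omega_s)-\nabla f(x_t)\big)\Big\|_\infty\le\rho\tau.$$
By Lemma 9, a good block has path length at most $C\tau$. Its displacement is $-\tau D\nabla f(x_t)+O(\tau(\rho+\tau))$, so
$$f(x_{t+N})\le f(x_t)-\tau\langle\nabla f(x_t),D\nabla f(x_t)\rangle+C\tau(\rho+\tau).$$
Fix $\tau$ and $\rho$ with $GC\tau<\chi$ and $C(\rho+\tau)<c_0$, and put $\gamma_0=\rho/L$.

Suppose that a good block starts in $\mathcal N\cap\{f\le f_o+2\chi\}$. Its polygonal path stays below the level $f_o+3\chi$, so it stays in $\mathcal N$. If it starts below $f_o+\chi$, it ends below $f_o+2\chi$. Otherwise $f$ decreases over the block. Consecutive good blocks therefore never leave $\mathcal N$.

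It remains to show that all blocks are good with high probability. By Assumption 3, for a large constant $R$ and large $t$,
$$P\Big(\max_{t_0\le s<t+N}Z_s>Ru_t\Big)\le t^{-2}.$$
Outside this event, $\Pi_t\le Ra_tu_t$.

Condition on $\mathcal F_t$. Let $X_s$ be either $Z_s-EZ$ or a signed coordinate of $g(x_t,\omega_s)-\nabla f(x_t)$. These variables are i.i.d. and centered, with $|X_s|\le CZ_s$. Put $\bar X_s=X_s\mathbf 1\{Z_s\le Ru_t\}$ and $\lambda=c'(Ru_t)^{\theta-1}$. Since $\theta\le1$, we have $\lambda\le c'$ and $\lambda|\bar X_s|\le Cc'Z_s^\theta$. For a small constant $c'$ and large $t$,
$$Ee^{\lambda\bar X_s}\le1+\lambda|E\bar X_s|+C\lambda^2E\big[Z^2e^{Cc'Z^\theta}\big]\le e^{\lambda\rho/2}.$$
Therefore
$$P\Big(\sum_s\bar X_s>\rho N\Big)\le e^{-\lambda\rho N/2}\le\exp\Big(-\frac{c\log t}{a_tu_t}\Big).$$

Thus the block at $t$ fails to be good with probability $O(t^{-2})$, provided that $a_tu_t$ is below a fixed constant. Now $a_tu_t=\alpha u_t^{1-2p}$. This tends to zero if $p>1/2$. It equals $\eta/\sqrt\nu$ if $p=1/2$, which determines $\eta_0$.

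For large $t_0$, all blocks are good with probability at least $3/4$. Lemma 13, with $x^\circ\in C_o$ and $r$ small, completes the proof. ∎

### A.5 Global Convergence Analysis in the Gaussian Setting

**Proof of Lemma 5.** Here $\theta=2$ and $\varsigma_j^2=2\sigma_j^2$. Writing $D_j=(2\sigma_j^2)^{-p}$, we have
$$\mathcal L(x,y)=\sum_j\frac{(y_j+D_j\partial_jf(x))^2}{2D_j^2\sigma_j^2}.$$
Under either hypothesis, $2/(D_j\sigma_j^2)=\Lambda$ for all $j$. Hence
$$\mathcal L(x,y)-\mathcal L(x,-y)=\Lambda\langle\nabla f(x),y\rangle.\tag{13}$$
Reversing paths gives $\Lambda f_i+V_{ij}=\Lambda f_j+V_{ji}$. So $\Lambda(f_i-\min f)$ satisfies (2), and by uniqueness it equals $W_i$.

Next we show that
$$h(I)=\Lambda\Big(\min_{i\in I,\,j\notin I}H_{ij}-\min f\Big).\tag{14}$$
By (13), a path from $C_i$ that reaches height $H$ has action at least $\Lambda(H-f_i)$. This proves "$\ge$".

For "$\le$", take a path of maximal height $H$ from a component in $I$ to a component outside $I$. Color each point of the path according to whether its orbit approaches a component in $I$. Both colors occur. So there are arbitrarily close points $x',x''$ on the path whose orbits approach components $C_i$ and $C_j$ with $i\in I$ and $j\notin I$.

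Travel from near $C_i$ to $x'$ along the reversed flow. By (13), this costs at most $\Lambda(H-f_i)$. Then move to $x''$ and follow the flow toward $C_j$ at no cost. The three connecting segments can be made arbitrarily short, which proves (14).

Let $I$ contain no global minimum, and let $i$ minimize $f_i$ on $I$. By (14), $h(I)-W_i\le\Lambda(H_i-f_i)$. Hence $\Gamma\le\Lambda\Gamma_f$.

Conversely, suppose that $H_i>f_i$, and take $I=\{k:H_{ik}<H_i\}$. This set contains $i$ and no global minimum. Also $H_{kl}\ge H_i$ whenever $k\in I$ and $l\notin I$. By (14), $\Gamma\ge\Lambda(H_i-f_i)$. ∎

**Proof of Corollaries 6 and 7.** With $K=1$, Theorem 3 applies for all $\delta$ and $\mu$. If $p<1$, then $\Theta=\infty$. If $p=1$, then $\Theta=\eta/(\nu\gamma)$ and $\Gamma=4\Gamma_f$. If $p>1$, then $\Theta=0$, and a non-global local minimum makes $\Gamma>0$. ∎
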